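\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\tK}{\widetilde{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Instance-Optimal Guarantees for Full Kernel Matrix Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A student network can be distilled from a teacher by matching the similarities
between training examples and a few landmark points. Qian, Li and Hu showed
that this partial loss bounds the difference between the two full kernel
matrices. Their theorem needs norm and eigenvalue conditions on both networks,
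and it contains the Nystr\"om error of the student, which the loss does not
control. In this work, we determine what the partial loss guarantees, up to an
absolute constant, for every teacher and every choice of landmark points formed
linearly from the examples. Let $h(t)$ be the largest trace that can be removed
from the teacher's kernel matrix while changing its partial matrix by at most
$t$. We prove that every student with partial loss $\delta$ satisfies
$\tr(K_\T-K_\S)_+\le h(2\delta)$, and that some student with loss at most
$\delta$ reaches $h(\delta)$. In particular, students with the same total
feature energy as the teacher satisfy $\|K_\S-K_\T\|_F\le\sqrt2\,h(2\delta)$.
This bound has no eigenvalue condition, no dimension factor and no Nystr\"om
error of the student. Our inequality also implies the earlier theorem with
smaller constants. Finally, we give explicit bounds for class centers,
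principal components and selected examples.
\end{abstract}

\section{Introduction}

Knowledge distillation trains a small student network with the help of a large
teacher~\cite{Hinton}. One useful target is the teacher's kernel matrix $K_\T$,
which lists the similarities between all $n$ training examples. Since this
matrix has $n^2$ entries, Qian, Li and Hu~\cite{Qian} match only the
$n\times m$ matrices $C_\S$ and $C_\T$ of similarities to $m$ landmark points.

Their main theorem~\cite[Theorem~2]{Qian} justifies this replacement. Suppose
that $\|C_\S\|_F,\|C_\T\|_F\le c$, that the Gram matrices of the landmark
points have all eigenvalues above $1$ in both networks, and that both Nystr\"om
errors are at most $\varepsilon$. With the constant from their proof, the
theorem reads
\begin{equation}\label{eq:old}
\|K_\S-K_\T\|_F\le 2\varepsilon+3c^2\delta,\qquad \delta=\|C_\S-C_\T\|_F .
\end{equation}

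Two difficulties remain. First, the hypotheses concern the student, which is
the outcome of training. Its Nystr\"om error can be arbitrarily large even when
$\delta=0$, and sampling bounds do not apply to it, because the student depends
on the landmark points. Second, \eqref{eq:old} says nothing about
ill-conditioned landmark points, and it does not tell us whether the factor
$c^2$ is needed for a given teacher.

In this work, we resolve both difficulties with one function of the teacher and
its landmark points, which we call the \emph{hidden energy} $h_\T$. It is the
value of a semidefinite program of order at most $2m$, so it can be computed
before the student is trained. Our contributions are as follows.
\begin{itemize}
\item We prove $\tr(K_\T-K_\S)_+\le h_\T(2\delta)$ with no assumption on either
network (Theorem~\ref{thm:main}). Hence
\[
\|K_\S-K_\T\|_F\le\sqrt2\,h_\T(2\delta)+(\tr K_\S-\tr K_\T)_+ .
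\]
The last term vanishes for normalized features. A symmetric form of the theorem
improves both terms of \eqref{eq:old} under the original hypotheses
(Corollary~\ref{cor:old}).
\item We prove a matching lower bound for each individual teacher, choice of
landmark points and value of the loss (Theorem~\ref{thm:lower}). Thus $h_\T$ is
the worst-case transfer error up to an absolute constant.
\item We bound $h_\T$ for class centers by the teacher's within-class scatter,
show that principal components minimize $h_\T$ exactly, and find the optimal
order of the coefficient of $\delta$ when the landmark points must be training
examples.
\end{itemize}

\section{Related Work}

\subsection{Knowledge distillation}

After the soft labels of~\cite{Hinton}, pairwise relations within a mini-batch
were proposed as a target in~\cite{Park,Tung}. The landmark loss and the use of
class centers in it are due to~\cite{Qian}, which is the closest work to ours.
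We keep their loss $\|C_\S-C_\T\|_F$ and strengthen its analysis. More
recently, \cite{Nielsen} bounds the dissimilarity of representations by a
distance between logits. That bound identifies representations up to an
invertible linear map and depends on a smallest singular value, whereas we
control the kernel matrix itself.

\subsection{Nystr\"om method}

The Nystr\"om method~\cite{Williams} reconstructs one positive semidefinite
matrix from a few of its columns or their linear combinations. Its error has
been studied for sampling~\cite{Kumar}, cluster centers~\cite{Zhang} and general
sketches~\cite{Gittens}. Stability under roundoff is proved in~\cite{Bucci} for
columns of locally maximal volume, with factors polynomial in $n$.

The value of knowing the trace in addition to a sketch is also known. It is
used for error estimation in~\cite{Yurtsever}. In quantum tomography,
\cite{Baldwin} uses Schur complements to show that suitable entries and the
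trace single out a low-rank matrix among all positive semidefinite matrices.
The case $\delta=0$ of our theorem is essentially that argument. For noisy data,
\cite{Baldwin} states robustness near low-rank matrices with an unspecified
constant. The quantitative recovery bounds of~\cite{Chen,Kabanava} rely on
restricted isometry or null space properties. These fail here, since the map
from a full matrix to its partial matrix annihilates some matrices of rank one.
Our contribution is the two-sided estimate for $\delta>0$, at every rank and
for every sketch.

Our proof borrows from the geometry of the Bures distance. The factor $Z$ in
Lemma~\ref{lem:key} comes from the optimal transport map between
Gaussians~\cite{Bhatia}. The estimate $a\le y$ in its proof is a form of the
known bound of the squared Bures distance by the Bures $\chi^2$-divergence
(see~\cite{Badescu}). We prove what we need directly.

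\section{Instance-Optimal Kernel Matrix Transfer}

Let $X_\S\in\R^{d_\S\times n}$ and $X_\T\in\R^{d_\T\times n}$ have the features
$\x_\S^i$ and $\x_\T^i$ as columns. Landmark points are specified by a matrix
$P\in\R^{n\times m}$ that the two networks share. For either network, put
\[
K=X^\top X,\qquad D=XP,\qquad C=X^\top D=KP,\qquad W=D^\top D=P^\top C .
\]
For selected examples, the columns of $P$ are distinct standard basis vectors.
For class centers, column $l$ is the indicator of class $l$ divided by its size
$n_l$. In both cases $\|P\|_2\le1$. Our main theorem allows any $P$. Throughout,
\[
\delta=\|C_\S-C_\T\|_F,\qquad
\tau=\tr K_\S-\tr K_\T=\sum_i\big(\|\x_\S^i\|^2-\|\x_\T^i\|^2\big).
\]
We write $M_+$ for the positive part of a symmetric matrix or a number,
$\|\cdot\|_*$ for the nuclear norm, and $\langle A,B\rangle=\tr(A^\top B)$.
Matrices compared by $\preceq$ are always symmetric. We use the minimax theorem
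in the following form~\cite{Sion}: for a continuous convex--concave function on
a product of two convex sets, one of which is compact, the infimum and the
supremum can be exchanged.

\subsection{Nystr\"om Approximation and Hidden Energy}

The Nystr\"om approximation is $\tK=CW^+C^\top=X^\top DD^+X$. Since $DD^+$ is
the orthogonal projector onto the range of $D$, we have
\begin{equation}\label{eq:nys}
0\preceq\tK\preceq K,\qquad \tK P=C,\qquad \rank\tK\le m .
\end{equation}
Moreover, $\tK$ is determined by $C$ and $P$. Let $E=K-\tK$,
$\varepsilon_\S=\|E_\S\|_F$ and $\varepsilon_\T=\|E_\T\|_F$. The proof
in~\cite{Qian} uses $\varepsilon$ as a bound on $\|K-CW_k^+C^\top\|_F$ for both
networks, where $W_k$ is the best rank-$k$ approximation of $W$. As
$CW_k^+C^\top\preceq\tK\preceq K$, such a bound implies
$\varepsilon_\S,\varepsilon_\T\le\varepsilon$.

For $t\ge0$, define the hidden energy of the teacher by
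\begin{align}
h_\T(t)&=\tr K_\T-\min\{\tr K:\ K\succeq0,\ \|KP-C_\T\|_F\le t\}\label{eq:hmin}\\
&=\max\{\tr B:\ B\preceq K_\T,\ \|BP\|_F\le t\},\label{eq:hmax}
\end{align}
where $B=K_\T-K$. Put $g_\T(t)=h_\T(t)-h_\T(0)$, and define $h_\S$ and $g_\S$
in the same way. Compressing $K$ to the span of the columns of $P$ and $C_\T$
preserves feasibility and does not increase the trace. So \eqref{eq:hmin} is a
semidefinite program over matrices of order at most $2m$.

\begin{lem}\label{lem:h}
\begin{enumerate}
\item[(a)] The minimum in \eqref{eq:hmin} is attained at a matrix of rank at
most $m$. The function $h_\T$ is nondecreasing and concave, and
$h_\T(0)=\tr E_\T$. The hidden energy of $\tK_\T$ is $g_\T$.
\item[(b)] If $A\in\R^{n\times m}$ satisfies $AP^\top A=A$, then
\[
h_\T(t)\le\|X_\T-D_\T A^\top\|_F^2+t\,\|PA^\top A\|_F .
\]
\item[(c)] We have $g_\T(t)\le\kappa_\T t$, where
$\kappa_\T=\|PW_\T^+C_\T^\top C_\T W_\T^+\|_F$.
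\end{enumerate}
\end{lem}

\begin{proof}
(a) The matrix $K_\T$ is feasible, and the feasible matrices of trace at most
$\tr K_\T$ form a compact set. So a minimizer exists. By \eqref{eq:nys}, it can
be replaced by its own Nystr\"om approximation, which has rank at most $m$ and
equals $\tK_\T$ when $t=0$. Monotonicity is clear, and concavity follows by
taking convex combinations in \eqref{eq:hmax}. Replacing $K_\T$ by $\tK_\T$
leaves the minimum in \eqref{eq:hmin} unchanged and lowers the first term by
$\tr E_\T$.

(b) Let $Z=I-AP^\top$ and let $B$ be feasible in \eqref{eq:hmax}. Expanding
$ZBZ^\top$ gives
\[
\tr B=\tr(ZBZ^\top)+\langle 2A-PA^\top A,\,BP\rangle
\le\tr(ZK_\T Z^\top)+t\,\|2A-PA^\top A\|_F .
\]
The first term is $\|X_\T-D_\T A^\top\|_F^2$. Also,
$\langle A,PA^\top A\rangle=\langle AP^\top A,A\rangle=\|A\|_F^2$, and therefore
$\|2A-PA^\top A\|_F=\|PA^\top A\|_F$.

(c) Apply (b) to $A=C_\T W_\T^+$. Then $AP^\top A=A$ and
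$\|X_\T-D_\T A^\top\|_F^2=\tr E_\T$.
\end{proof}

\subsection{Gram Matrix Transfer}

The hidden energy measures only how far the trace can fall. A student may also
distort the kernel matrix in ways that leave the trace unchanged. We will show
that these distortions are controlled by the same function.

Fix a positive definite $\Sigma\in\R^{n\times n}$, which will play the role of
$PP^\top$. The map $\LL(M)=(M\Sigma+\Sigma M)/2$ is a positive definite operator
on symmetric matrices. It defines a pair of dual norms by
\[
|M|_\Sigma^2=\langle M,\LL M\rangle=\|M\Sigma^{1/2}\|_F^2,\qquad
|Y|_\circ^2=\langle Y,\LL^{-1}Y\rangle .
\]
We need two properties of the second norm:
\begin{align}
|V+V^\top|_\circ&\le2\|V\Sigma^{-1/2}\|_F
&&\text{for every }V\in\R^{n\times n},\label{eq:p1}\\
|Y|_\circ&\le|G|_\circ&&\text{whenever }-G\preceq Y\preceq G.\label{eq:p2}
\end{align}
The first follows by duality from
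$\langle V+V^\top,M\rangle=2\langle V\Sigma^{-1/2},M\Sigma^{1/2}\rangle$. For the
second, work in an eigenbasis of $\Sigma$ with eigenvalues $\sigma_i$, and write
$Y_s=e^{-s\Sigma/2}Ye^{-s\Sigma/2}$. Then
\[
|Y|_\circ^2=\sum_{i,j}\frac{2Y_{ij}^2}{\sigma_i+\sigma_j}
=2\int_0^\infty\|Y_s\|_F^2\,ds .
\]
Since $G_s\pm Y_s\succeq0$, we have
$\|G_s\|_F^2-\|Y_s\|_F^2=\langle G_s+Y_s,G_s-Y_s\rangle\ge0$, which gives
\eqref{eq:p2}.

The next lemma is the key step. It chooses a nonsymmetric square root adapted
to $\Sigma$, so that no condition number appears.

\begin{lem}\label{lem:key}
Let $J\succeq0$ and $Z=(\Sigma^{-1}J\Sigma^{-1})^{1/2}\Sigma$. Then
$Z^\top Z=J$, and every orthogonal projector $\Pi$ satisfies
\[
|\Pi-Z^\top\Pi Z|_\circ\le2\,|I-J|_\circ .
\]
\end{lem}

\begin{proof}
The identity $Z^\top Z=J$ is immediate. Define
\[
Y=I-J,\qquad M=\Sigma^{-1}-(\Sigma^{-1}J\Sigma^{-1})^{1/2},\qquad V=I-Z=M\Sigma,
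\]
and put $y=|Y|_\circ$ and $a=|M|_\Sigma=\|V\Sigma^{-1/2}\|_F$. Then
\[
Y=V+V^\top-V^\top V=2\LL M-V^\top V .
\]
Because $M\preceq\Sigma^{-1}$, we have
$\langle V^\top V,M\rangle\le\langle V^\top V,\Sigma^{-1}\rangle=a^2$. Hence
\[
\langle Y,M\rangle=2a^2-\langle V^\top V,M\rangle\ge a^2 .
\]
This has two consequences. First, $a^2\le ya$, so $a\le y$. Second,
\[
|V^\top V|_\circ^2=|2\LL M-Y|_\circ^2=4a^2-4\langle Y,M\rangle+y^2\le y^2 .
\]
Now let $R=2\Pi-I$, which is symmetric and orthogonal. Substituting $Z=I-V$
gives
\[
2(\Pi-Z^\top\Pi Z)=Y+(RV+V^\top R)-V^\top RV .
\]
By \eqref{eq:p1}, the middle term has norm at most
$2\|RV\Sigma^{-1/2}\|_F=2a\le2y$. Since
$-V^\top V\preceq V^\top RV\preceq V^\top V$, the last term has norm at most $y$
by \eqref{eq:p2}. The sum therefore has norm at most $4y$.
\end{proof}

\begin{thm}\label{thm:main}
For every teacher, every student and every $P$,
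\begin{equation}\label{eq:main}
\tr(K_\T-K_\S)_+\le h_\T(2\delta).
\end{equation}
Consequently,
\begin{align}
\|K_\S-K_\T\|_*&\le2h_\T(2\delta)+\tau,\label{eq:nuc}\\
\|K_\S-K_\T\|_F&\le\sqrt2\,h_\T(2\delta)+\tau_+,\label{eq:fro}\\
\|K_\S-K_\T\|_F^2&\le\big(\varepsilon_\S+g_\S(2\delta)\big)^2
+\big(\varepsilon_\T+g_\T(2\delta)\big)^2.\label{eq:sym}
\end{align}
\end{thm}

\begin{proof}
Let $\Delta=K_\T-K_\S$, and let $\Pi$ project onto the range of $\Delta_+$.

Assume first that $\Sigma=PP^\top$ is positive definite. Then
$|B|_\Sigma=\|BP\|_F$ for symmetric $B$, and $|\Delta|_\Sigma=\delta$. Balls of
this norm are compact, so the minimax theorem gives
\begin{equation}\label{eq:dual}
h_\T(t)=\max_{|B|_\Sigma\le t}\ \inf_{J\succeq0}
\big\{\tr B+\langle J,K_\T-B\rangle\big\}
=\inf_{J\succeq0}\big\{\langle J,K_\T\rangle+t\,|I-J|_\circ\big\}.
\end{equation}
Take any $J\succeq0$, with $Z$ as in Lemma~\ref{lem:key}. Since
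$0\preceq Z^\top\Pi Z\preceq J$ and $K_\S,K_\T\succeq0$,
\begin{align*}
\tr\Delta_+=\langle\Pi,\Delta\rangle
&=\langle Z^\top\Pi Z,\,K_\T-K_\S\rangle+\langle\Pi-Z^\top\Pi Z,\,\Delta\rangle\\
&\le\langle J,K_\T\rangle+2\delta\,|I-J|_\circ .
\end{align*}
Taking the infimum over $J$ and using \eqref{eq:dual} proves \eqref{eq:main} in
this case.

For general $P$ and $\eta>0$, apply this case to
$P_\eta=(PP^\top+\eta I)^{1/2}$. It yields $B_\eta\preceq K_\T$ with
\[
\tr B_\eta\ge\tr\Delta_+,\qquad
\|B_\eta P\|_F\le\|B_\eta P_\eta\|_F\le2\big(\delta^2+\eta\|\Delta\|_F^2\big)^{1/2}.
\]
The matrices $K_\T-B_\eta$ are positive semidefinite with trace at most
$\tr K_\T$. So $B_\eta$ converges along a sequence $\eta\to0$. The limit is
feasible in \eqref{eq:hmax} for $t=2\delta$ and has trace at least
$\tr\Delta_+$. This proves \eqref{eq:main}.

Let $p=\tr\Delta_+$, so that $\tr(-\Delta)_+=p+\tau$. Then
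$\|\Delta\|_*=2p+\tau$ and
$\|\Delta\|_F\le(p^2+(p+\tau)^2)^{1/2}\le\sqrt2\,p+\tau_+$. This gives
\eqref{eq:nuc} and \eqref{eq:fro}.

Finally, the function
$\|M_+\|_F=\max\{\langle G,M\rangle:G\succeq0,\ \|G\|_F\le1\}$ is subadditive in
$M$. Write $\Delta=E_\T+(\tK_\T-K_\S)$ and apply \eqref{eq:main} with $\tK_\T$ as
the teacher. By \eqref{eq:nys} and Lemma~\ref{lem:h}(a),
\[
\|\Delta_+\|_F\le\varepsilon_\T+\tr(\tK_\T-K_\S)_+\le\varepsilon_\T+g_\T(2\delta).
\]
Exchanging the networks bounds $\|(-\Delta)_+\|_F$. Adding the squares gives
\eqref{eq:sym}.
\end{proof}

Theorem~\ref{thm:main} is deterministic, so it applies to a student trained on
the very landmark points in question. In \eqref{eq:fro}, the student enters
only through the loss $\delta$ and the number $\tau$. The latter is a sum over
examples, and it is zero when both networks output unit vectors. The symmetric
form \eqref{eq:sym} contains the earlier theorem.

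\begin{cor}\label{cor:old}
Without any assumption,
\[
\|K_\S-K_\T\|_F\le\sqrt2\,\tr E_\T+2\sqrt2\,\kappa_\T\,\delta+\tau_+ .
\]
Under the hypotheses of \eqref{eq:old},
\[
\|K_\S-K_\T\|_F\le\sqrt2\,\varepsilon+2\sqrt2\,\|P\|_2\,c^2\delta .
\]
\end{cor}

\begin{proof}
The first bound follows from \eqref{eq:fro} and Lemma~\ref{lem:h}. Under the
hypotheses of \eqref{eq:old}, each network has
$\kappa\le\|P\|_2\|CW^{-1}\|_F^2\le\|P\|_2c^2$. Now use
Lemma~\ref{lem:h}(c) in \eqref{eq:sym}.
\end{proof}

We next show that the hidden energy is the right quantity for each instance.

\begin{thm}\label{thm:lower}
Fix a teacher, a matrix $P$ and numbers $t,s\ge0$. Then
\begin{equation}\label{eq:two}
h_\T(t)\le\sup_{\S:\ \delta\le t}\tr(K_\T-K_\S)_+\le h_\T(2t).
\end{equation}
If $n>m+\rank K_\T$, there is a student with $d_\S=m+1$, $\delta\le t$ and
$\tau=s$ such that
\[
\|K_\S-K_\T\|_F\ge h_\T(t)+s,\qquad \|K_\S-K_\T\|_*\ge2h_\T(t)+s .
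\]
If we only assume $n\ge m+2$, there is such a student with
$\|K_\S-K_\T\|_F\ge(h_\T(t)+s)/\sqrt2$.
\end{thm}

\begin{proof}
Let $h=h_\T(t)$, and let $K_0$ be a minimizer in \eqref{eq:hmin} of rank at most
$m$. Then $\tr(K_\T-K_0)_+\ge\tr(K_\T-K_0)=h$. Together with
Theorem~\ref{thm:main}, this proves \eqref{eq:two}.

For a unit vector $v$ with $P^\top v=0$, let $K_\S=K_0+(h+s)vv^\top$. This is
the Gram matrix of features in $\R^{m+1}$, and it has $\delta\le t$ and
$\tau=s$. If $n>m+\rank K_\T$, we can also require $K_\T v=0$. Then
$v^\top(K_\S-K_\T)v\ge h+s$, which gives the Frobenius bound and
\[
\|K_\S-K_\T\|_*=2\tr(K_\S-K_\T)_+-s\ge2h+s .
\]
If $n\ge m+2$, take two orthogonal choices of $v$. The resulting students are
at Frobenius distance $\sqrt2(h+s)$ from each other, so one of them is at least
half that far from $K_\T$.
\end{proof}

Concavity and $h_\T(0)\ge0$ give $h_\T(2t)\le2h_\T(t)$. Thus, when
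$n>m+d_\T$, the bounds \eqref{eq:main} and \eqref{eq:nuc} are within a factor
$2$ of the worst case over students with $\delta\le t$ and $\tau\le s$, and they
are exact at $t=0$. The bound \eqref{eq:fro} is within a factor $2\sqrt2$. In
particular, the term $\tau$ cannot be dropped.

\subsection{Landmark Selection}

By Theorems~\ref{thm:main} and~\ref{thm:lower}, landmark points give a good
worst-case guarantee exactly when they make $h_\T$ small. We begin with the
class centers used in~\cite{Qian}. Let $y_i$ be the label of example $i$, and
let $\dd_\T^l$ be the teacher's center of class $l$.

\begin{cor}\label{cor:center}
For class centers, with any class sizes,
$h_\T(t)\le\sum_i\|\x_\T^i-\dd_\T^{y_i}\|^2+\sqrt n\,t$. Hence every student
satisfies
\[
\|K_\S-K_\T\|_F\le\sqrt2\sum_i\|\x_\T^i-\dd_\T^{y_i}\|^2+2\sqrt{2n}\,\delta+\tau_+ .
\]
\end{cor}

\begin{proof}
Let $A$ be the $0/1$ matrix of class membership. Then $P^\top A=I$,
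$PA^\top A=A$ and $\|A\|_F=\sqrt n$. Apply Lemma~\ref{lem:h}(b) and
\eqref{eq:fro}.
\end{proof}

The selection criterion in~\cite[Theorem~3]{Qian} is of first order in the
distances to the centers, and it needs these distances in both networks.
Corollary~\ref{cor:center} is of second order and needs only those of the
teacher.

We can also identify the best landmark points. Let
$\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K_\T$, with orthonormal
eigenvectors $u_j$, and let $\rho_k=\sum_{j>k}\lambda_j$. Scaling $P$ only
rescales the loss, so we normalize by $\|P\|_2\le1$.

\begin{thm}\label{thm:pca}
Let $m\le n$. Every $P\in\R^{n\times m}$ with $\|P\|_2\le1$ satisfies
\[
h_\T(t)\ge\rho_m+\max\Big\{\sum_{j\le m}b_j:\ 0\le b_j\le\lambda_j,\
\sum_{j\le m}b_j^2\le t^2\Big\}.
\]
For $P=[u_1,\dots,u_m]$, equality holds for all $t$, and
$h_\T(t)\le\rho_k+\sqrt k\,t$ for every $k\le m$.
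\end{thm}

\begin{proof}
By \eqref{eq:nys}, there is an eigendecomposition
$\tK_\T=\sum_{j\le m}\mu_jw_jw_j^\top$ with $0\le\mu_j\le\lambda_j$. Given
admissible $b_j$, let $K=\sum_{j\le m}(\mu_j-b_j)_+w_jw_j^\top$. Then
$\|KP-C_\T\|_F\le\|K-\tK_\T\|_F\le t$ and
$\tr K\le\sum_{j\le m}(\lambda_j-b_j)$. This proves the lower bound.

Now let $P=[u_1,\dots,u_m]$, let $B$ be feasible in \eqref{eq:hmax}, and put
$\beta_j=u_j^\top Bu_j$. Then $\beta_j\le\lambda_j$ for all $j$, and
$\sum_{j\le m}\beta_j^2\le\|BP\|_F^2\le t^2$. So the numbers $b_j=(\beta_j)_+$
are admissible, and $\tr B\le\rho_m+\sum_{j\le m}b_j$. For the last claim, use
the Cauchy--Schwarz inequality for $j\le k$ and $b_j\le\lambda_j$ for $j>k$.
\end{proof}

With $m=\rank K_\T$ principal components, the additive error disappears. Every
student with $\tau\le0$, whatever its width, then satisfies
\[
\delta\le\|K_\S-K_\T\|_F\le2\sqrt{2m}\,\delta .
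\]

Sometimes the landmark points must be training examples. A bound free of $c$
and of the smallest eigenvalue is still available.

\begin{thm}\label{thm:subset}
For every teacher and all integers $k\ge1$ and $4k\le m\le n$, there are $m$
training examples for which
\[
h_\T(t)\le25\rho_k+24\sqrt k\,\frac nm\,t\qquad\text{for all }t\ge0 .
\]
\end{thm}

\begin{proof}
We use the dual set spectral sparsification lemma of~\cite{Boutsidis}, which
extends~\cite{Batson}, with the standard basis as the second set. It states the
following. If $v_1,\dots,v_N\in\R^k$ satisfy $\sum_jv_jv_j^\top=I$ and
$k<m\le N$, then there are weights $s_j\ge0$, at most $m$ of them nonzero, with
\[
\sum_js_jv_jv_j^\top\succeq\big(1-\sqrt{k/m}\big)^2I,\qquad
\max_js_j\le\big(1+\sqrt{N/m}\big)^2 .
\]
Let $U=[u_1,\dots,u_k]$ and $F=\sum_{j>k}\lambda_ju_ju_j^\top$. Put
$q_i=1+\lfloor nF_{ii}/\rho_k\rfloor$, or $q_i=1$ if $\rho_k=0$. Then
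$N=\sum_iq_i$ lies in $[n,2n]$, and $F_{ii}/q_i\le\rho_k/n$. Apply the lemma to
the family that contains $q_i$ copies of the $i$-th row of $U$, each divided by
$\sqrt{q_i}$. Every weight is at most $(1+\sqrt2)^2n/m\le6n/m$.

Let $\Omega$ be the diagonal matrix whose $i$-th entry is the average weight of
the copies of row $i$. It has at most $m$ nonzero entries, and
\[
U^\top\Omega U\succeq\tfrac14I,\qquad \|\Omega\|_2\le\frac{6n}m,\qquad
\tr(\Omega F)\le m\cdot\frac{6n}m\cdot\frac{\rho_k}n=6\rho_k .
\]
Let $P$ select $m$ examples that include the support of $\Omega$, and set
\[
V=U(\Omega^{1/2}U)^+\Omega^{1/2},\qquad A=VP .
\]
Then $\|(\Omega^{1/2}U)^+\|_2^2\le4$, $VU=U$, $V^2=V$ and $AP^\top=V$. In
particular, $AP^\top A=A$. As in~\cite[Lemma~3.1]{Boutsidis}, the identities
$(I-V)U=0$ and $FV=0$ give
\[
\|X_\T-D_\T A^\top\|_F^2=\tr\big((I-V)F(I-V)^\top\big)
=\rho_k+\tr(VFV^\top)\le\rho_k+4\tr(\Omega F)\le25\rho_k .
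\]
Since $\rank A\le k$, we also have
$\|PA^\top A\|_F\le\sqrt k\,\|V\|_2^2\le24\sqrt k\,n/m$.
Lemma~\ref{lem:h}(b) completes the proof.
\end{proof}

Section~\ref{sec:ex1} shows that the order $\sqrt k\,n/m$ is optimal.

\subsection{Connection to Other Distillation Losses}

The Frobenius norm in the loss is not essential, because one matrix $B$ serves
for all choices of $P$ at once.

\begin{cor}\label{cor:op}
For all $K_\S,K_\T\succeq0$, there is a symmetric $B$ with
\[
B\preceq K_\T,\qquad B^2\preceq4(K_\T-K_\S)^2,\qquad \tr B\ge\tr(K_\T-K_\S)_+ .
\]
Hence \eqref{eq:main}--\eqref{eq:fro} remain true if any unitarily invariant
norm replaces the Frobenius norm in the definitions of $\delta$ and $h_\T$.
\end{cor}

\begin{proof}
Let $\Delta=K_\T-K_\S$. The set
$\mathcal B=\{B\preceq K_\T:\tr B\ge\tr\Delta_+\}$ is compact and convex. For
each $\Sigma\succeq0$ of trace one, \eqref{eq:main} with $P=\Sigma^{1/2}$ gives
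some $B\in\mathcal B$ with $\langle\Sigma,B^2-4\Delta^2\rangle\le0$. This
expression is convex in $B$ and linear in $\Sigma$. By the minimax theorem, one
$B$ works for all $\Sigma$, that is, $B^2\preceq4\Delta^2$. For any $P$ we then
have $P^\top B^2P\preceq4P^\top\Delta^2P$. So each singular value of $BP$ is at
most twice the corresponding singular value of $\Delta P$.
\end{proof}

Some landmark points are not of the form $XP$ with a shared $P$. Examples
from~\cite{Qian} are centers stored from the previous epoch, and the one-hot
vectors that correspond to logit matching. To cover them, append the columns of
$D_\S$ and $D_\T$ to $X_\S$ and $X_\T$, and let $P$ select the appended columns.
Passing to a principal submatrix cannot increase the trace of the positive
part. Thus, if $h'_\T$ is the hidden energy of the enlarged teacher,
\[
\tr(K_\T-K_\S)_+\le
h'_\T\Big(2\sqrt{\|C_\S-C_\T\|_F^2+\|W_\S-W_\T\|_F^2}\Big).
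\]

\section{Examples}

This paper reports no experiments. We examine the ingredients of the bounds on
instances that can be computed by hand.

\subsection{Effect of Landmark Points}\label{sec:ex1}

Suppose that there are $k$ classes of equal size and that the teacher maps them
to $k$ orthonormal vectors, so that $\rho_k=0$. For class centers,
\[
h_\T(t)=\min\{n,\sqrt n\,t\}.
\]
The upper bound follows from Corollary~\ref{cor:center} and
$h_\T\le\tr K_\T=n$. The lower bound follows by taking $B=\theta K_\T$ with
$\theta=\min\{1,t/\sqrt n\}$.

Now let the landmark points be any $m\le n/12$ examples, with $m_l$ of them in
class $l$. At least half of the classes have $m_l\le2m/k$. Fix
$\theta\in[0,1]$. In those classes, multiply the features of the landmark
points by $\sqrt{1+\theta}$ and divide all other features by $\sqrt{1+\theta}$.
An entry of $C$ changes only if it pairs two landmark points of the same
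modified class, and then it changes by $\theta$. Therefore
$\delta^2\le2\theta^2m^2/k$. The trace falls by at least
$(n/2-m)\theta/2-m\theta\ge n\theta/8$. Taking
$\theta=\min\{1,\sqrt k\,t/(\sqrt2\,m)\}$ gives
\[
h_\T(t)\ge\frac1{12}\min\Big\{n,\ \sqrt k\,\frac nm\,t\Big\}.
\]
So the coefficient in Theorem~\ref{thm:subset} is optimal up to a constant. For
$m=k$ and small $t$, class centers beat every set of $k$ examples by a factor of
order at least $\sqrt{n/k}$. The Nystr\"om error cannot detect this difference,
since it is already zero with one example from each class.

\subsection{Effect of Training on the Landmark Points}

Let $K_\T=2I_n$ and select any $m$ examples. After reordering, put
$K_\S=2(I_m\oplus\mathbf 1\mathbf 1^\top)$. All features have the same norm,
$W_\S=W_\T=2I_m$, and $\delta=\tau=0$. However,
\[
\|K_\S-K_\T\|_F=2\sqrt{(n-m)(n-m-1)},\qquad
h_\T(0)=2(n-m),\qquad \varepsilon_\T=2\sqrt{n-m}.
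\]
Hence $\varepsilon_\T$ cannot replace $\tr E_\T$ in a bound that omits the
student's Nystr\"om error. The example also shows that the sampling rate
$\varepsilon=O(m^{-1/4})\|K\|_F$ quoted in~\cite{Qian} cannot be inserted in
\eqref{eq:old} when the student depends on the sample.

\subsection{Effect of the Factor Two}

Let $K_\T=\operatorname{diag}(1,0)$ and $P=(1,0)^\top$, so that
$h_\T(t)=\min\{t,1\}$. For small $\delta$, take
\[
K_\S=\begin{pmatrix}1-a&b\\ b&b^2/(1-a)\end{pmatrix},\qquad
a=\frac{\delta}{\sqrt3},\quad b=\sqrt{\frac23}\,\delta .
\]
The loss is $\delta$, and the positive eigenvalue of $K_\T-K_\S$ is
$2\delta/\sqrt3+O(\delta^2)$. Thus the factor $2$ in \eqref{eq:main} cannot be
lowered below $2/\sqrt3$.

\section{Conclusions}

In this work, we characterized how well a partial kernel loss transfers the
full kernel matrix. The worst-case error is governed, up to an absolute
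constant, by the teacher's hidden energy and the student's excess feature
energy. This removes the norm and eigenvalue conditions of~\cite{Qian}, replaces
the student's Nystr\"om error by a term that normalization eliminates, and
gives a computable criterion for landmark points.

The best factor in \eqref{eq:main} lies between $2/\sqrt3$ and $2$, and we have
not determined it. Our lower bound also ranges over all feature matrices with a
prescribed total energy. Sharper bounds may hold for a particular architecture
or training algorithm.

\end{document}
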